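\documentclass[pra,twocolumn,aps,amsmath,amssymb,10pt,nofootinbib]{revtex4-2}
\usepackage{mathrsfs}
\usepackage{hyperref}
\def\>{\rangle}
\def\<{\langle}
\newcommand{\map}[1]{\mathscr{#1}}
\newcommand{\st}[1]{\mathbf{#1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MSE}{{\rm MSE}}
\newcommand{\ERR}{{\rm ERR}}
\newcommand{\INC}{{\rm INC}}
\newcommand{\DIS}{{\rm DIS}}
\newcommand{\MED}{{\rm MED}}
\newcommand{\Prob}{{\sf Prob}}
\newcommand{\sep}{{\widetilde\omega}}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\def\Proof{{\bf Proof.~}}
\def\qed{$\blacksquare$\medskip}

\begin{document}

\title{Incompatibility of many observables and a dimension-free no-broadcasting theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noncommuting sharp observables can be neither measured jointly nor broadcast. Here we show that these two limitations are quantitatively equivalent, with constants independent of the dimension and of the number of observables. We consider finite-dimensional systems, and errors averaged over preparations with a fixed average state. For every channel that distributes the system to $n\ge2$ observers, a single measurement estimates every observable with mean square error at most $n/(n-1)$ times the observers' average error. This constant is optimal. For the maximally mixed average state, the same method shows that a semidefinite program on three copies of the system determines, within a factor two, the least error in a joint measurement of arbitrarily many sharp observables. For two measurements, this error is equivalent to the squared mutual eigenspace disturbance. As an application, we prove that if the second player of a projection game of classical value $v$ is duplicated, no finite-dimensional entangled strategy wins with probability above $\sqrt v$.
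\end{abstract}

\maketitle

\emph{Introduction.}---Quantum theory places two basic restrictions on noncommuting sharp observables. No apparatus can record all their values \cite{invitation,review}, and no process can make all of them available to two separate observers \cite{barnum}. Broadcasting appears to be the easier task, because each observer may keep a quantum system and decide later what to measure. The extent to which it really is easier matters for the emergence of classical reality, which is commonly explained by the proliferation of records in an environment \cite{zurek}.

Incompatibility has been quantified by the errors of approximate joint measurements \cite{ozawa,blw}, by robustness to noise \cite{review}, and by the performance in discrimination tasks \cite{witness}. The standard programs for these quantities optimize over measurements with a number of outcomes exponential in the number of observables. For two sharp observables, Gao \emph{et al.}~\cite{gao} avoided the optimization by introducing the mutual eigenspace disturbance (MED), which a quantum switch estimates at a cost independent of the dimension. They used it to identify observers who share approximately the same measurement context, and asked for an extension to arbitrarily many observables. On the side of broadcasting, it is known that a channel distributing information to $n$ observers becomes classical, for most of them, as $n\to\infty$ \cite{bae,cd,bph,qi}. These results need $n$ to grow with the dimension, as do the related bounds on extendible states \cite{bcy}. They give no information about two observers of a large system.

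In this paper we show that two observers already share a measurement context. Whatever both can estimate well is estimated well by one fixed measurement, whose mean square error is at most the sum of theirs. We also obtain a measure of incompatibility for any number of sharp observables, which extends the squared MED up to constant factors and is approximated to any fixed relative accuracy by a semidefinite program of polynomial size.

The absence of any dependence on the number of observables has consequences for nonlocal games, where observables correspond to questions. We show that one additional player protects any projection game against entanglement, with a loss that does not depend on the size of the game.

All the proofs rest on an expansion of an eigenvector around its closest product vector. The first-order optimality condition for that vector underlies the generalized Schmidt decomposition \cite{chs}. The idea of using its second-order optimality to compare eigenvalues with product-state energies appears in the ``argmax'' de Finetti theorems of Jeronimo, Wu, and Xu \cite{jwx}, which concern permutation-symmetric states. We use a version for arbitrary states, which preserves all one-body marginals and bounds the error by conditional variances. These two features make our bounds multiplicative.

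\emph{Incompatibility of many observables.}---Throughout, Hilbert spaces are finite-dimensional and outcome sets are finite. Fix an invertible state $\rho$ of a $d$-dimensional system $S$. An observable is a positive operator-valued measure (POVM) $\st P=(P_x)$. To test it, one draws $x$ with probability $\Tr[\rho P_x]$ and prepares the state proportional to
\begin{align}
\rho_x:=\sqrt\rho\,P_x\sqrt\rho\,.
\end{align}
Every ensemble with average state $\rho$ arises in this way, and singular averages are covered by restricting $S$ to their support. When $\rho=I/d$ and $\st P$ is sharp, this is the preparation of a random eigenstate used to define the MED.

The system then goes through a channel $\map C$. Afterwards, an observer is told which observable was tested and measures the output in order to guess $x$. The least probability of error is
\begin{align}
\ERR(\st P|\map C):=1-\max_{\st N}\sum_x\Tr[N_x\,\map C(\rho_x)]\,,
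\end{align}
where $\st N$ ranges over POVMs. For real outcomes, the least mean square error is
\begin{align}
\MSE(\st P|\map C):=\inf_{\st N}\sum_{x,y}(x-y)^2\,\Tr[N_y\,\map C(\rho_x)]\,,
\end{align}
where $\st N$ has real outcomes too. We identify a measurement $\st M$ with the channel that outputs its classical outcome, and a Hermitian operator with its spectral measurement.

In the rest of this section we take $\rho=I/d$. For Hermitian operators $\st A=(A_1,\dots,A_m)$, the \emph{incompatibility} is the least total error of a joint measurement,
\begin{align}
\INC(\st A):=\min_{\st M}\sum_{i=1}^m\MSE(A_i|\st M)\,.
\end{align}
It vanishes if and only if the $A_i$ commute. If $\st A$ lists the projectors of two sharp measurements $(P_i)$ and $(Q_j)$, then
\begin{align}\label{med}
\tfrac14\,\MED^2\le\INC(\st A)\le2\,\MED^2\,,
\end{align}
where $\MED^2=1-\sum_{i,j}\Tr[P_iQ_jP_iQ_j]/d$ \cite{gao}. Both facts are proven in Appendix~\ref{AppB}.

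For larger families, adding up the pairwise values of $\MED^2$ does not estimate $\INC$. On $r$ qubits, each of the Pauli families $(Z_1,\dots,Z_r,X^{\otimes r})$ and $(Z_1,\dots,Z_r,X_1,\dots,X_r)$ contains exactly $r$ anticommuting pairs. The first has $\INC\le1$, while the second has $\INC=r$.

A quantity that does estimate $\INC$ is obtained by asking how well $n$ systems can agree on the values of the observables. Let $A_i^{(k)}$ denote $A_i$ acting on the $k$-th of $n$ copies of $S$. We define the \emph{disagreement} as
\begin{align}
\DIS_n(\st A):=\min_\omega\sum_{i}\sum_{k<l}\frac{\Tr\big[\omega\,(A_i^{(k)}-A_i^{(l)})^2\big]}{n(n-1)}\,,
\end{align}
where $\omega$ ranges over all states, possibly entangled, whose one-body marginals are $I/d$.

\begin{theo}\label{thm:dis}
For every finite family $\st A$ of Hermitian matrices and every $n\ge2$,
\begin{align}\label{dis}
\frac{n-2}{n-1}\,\INC(\st A)\le\DIS_n(\st A)\le\INC(\st A)\,.
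\end{align}
For even $n$, the constant $(n-2)/(n-1)$ is optimal.
\end{theo}

The disagreement therefore has the following properties:
\begin{enumerate}
\item it is \emph{faithful} for $n\ge3$, whereas $\DIS_2$ vanishes on all real symmetric families,
\item it is \emph{operational}, since $\DIS_3$ gives the error of the best joint measurement within a factor two,
\item it is \emph{tractable}, being a semidefinite program over $d^n\times d^n$ matrices whatever the value of $m$. Relative accuracy $\eta$ on $\INC$ is reached with $n=O(1/\eta)$.
\end{enumerate}
Relaxations based on several copies are a standard tool for separability problems \cite{dps}, convex roofs \cite{tmg}, and uncertainty relations \cite{gmr}. The content of Theorem~\ref{thm:dis} is that the relative error of this relaxation is independent of $d$ and $m$.

\emph{No-broadcasting.}---We now return to a general state $\rho$ and to observables that may be unsharp. Let $\map C$ be a channel from $S$ to systems $F_1,\dots,F_n$, held by $n$ observers, and let $\map C_k$ be its marginal on $F_k$. No symmetry between the observers is assumed. For $k\ne l$, let ${\rm BOTH}_{kl}(\st P)$ be the largest probability that observers $k$ and $l$, measuring separately, both guess $x$ correctly.

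\begin{theo}\label{thm:main}
For every invertible state $\rho$ and every channel $\map C$ to $n\ge2$ observers, there is a measurement $\st M$ on $S$, depending only on $\rho$ and $\map C$, such that every observable $\st P$ satisfies
\begin{align}
\frac1n\sum_k\MSE(\st P|\map C_k)&\ge\Big(1-\frac1n\Big)\MSE(\st P|\st M)\,,\label{mse}\\
\frac1n\sum_k\ERR(\st P|\map C_k)&\ge\Big(1-\frac1{\sqrt n}\Big)\ERR(\st P|\st M)\,,\label{err}\\
{\rm BOTH}_{kl}(\st P)&\le\sqrt{1-\ERR(\st P|\st M)}\,.\label{both}
\end{align}
Equation~(\ref{mse}) refers to real outcomes, and its constant is optimal for every $n$.
\end{theo}

The proof is given in Appendix~\ref{AppC}. For two observers, Eq.~(\ref{mse}) reads
\begin{align}
\MSE(\st P|\st M)\le\MSE(\st P|\map C_1)+\MSE(\st P|\map C_2)\,.
\end{align}
Conversely, the outcome of any measurement can be copied to all the observers. Hence, for any family of observables, the least average error of broadcasting lies between $1-1/n$ and $1$ times the least error of a joint measurement. The lower value is approached by handing the whole system to one observer chosen at random.

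Equation~(\ref{both}) is informative also when the success probabilities are small. Suppose that a message is encoded in an ensemble chosen by a random key, and that all the ensembles have the same average state. If an adversary who must measure before learning the key guesses the message with probability at most $\delta$, then two adversaries who split the system before learning the key both guess it with probability at most $\sqrt\delta$. This is the setting of monogamy-of-entanglement games, where the bound of Ref.~\cite{tfkw} requires small overlaps between the measurements. No such condition is needed here.

\emph{A common context for all observers.}---The measurement $\st M$ also accounts for the states that the observers receive.

\begin{theo}\label{thm:darwin}
In Theorem~\ref{thm:main}, one can choose $\st M=(M_z)$ together with states $\psi_k^z$ of $F_k$ so that the channels $\map E_k(\sigma):=\sum_z\Tr[M_z\sigma]\,\psi_k^z$ satisfy
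\begin{align}\label{darwin}
\sum_{k=1}^n\big\|\map C_k(\sigma)-\map E_k(\sigma)\big\|_1^2\le\Tr[\sigma^2\rho^{-1}]-1
\end{align}
for every input state $\sigma$.
\end{theo}

If $\sigma\le K\rho$, the right-hand side is at most $K-1$. For such an input, all but $(K-1)/\epsilon^2$ observers hold a state that can be prepared from the outcome of $\st M$, up to an error $\epsilon$ in trace norm. In Refs.~\cite{bph,qi} the approximation holds in the diamond norm, at the price of a dependence on $d$. Equation~(\ref{darwin}) removes that dependence for inputs dominated by $K\rho$, but lets the exceptional observers depend on the input. This is unavoidable, as one sees by distributing $n$ qubits to $n$ observers.

The reference to a fixed state $\rho$ cannot simply be dropped. In Appendix~\ref{AppE} we exhibit families of states that can be broadcast almost perfectly, although no measure-and-prepare channel reproduces them.

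\emph{Application to nonlocal games.}---In a \emph{projection game} $G$, a referee draws questions $(s,t)$ from a fixed distribution on a finite set and sends them to Alice and Bob. They win if their answers satisfy $b=\pi_{st}(a)$, where the functions $\pi_{st}$ are part of the game. Let $v(G)$ be the largest winning probability with shared randomness. Let $G'$ be the three-player game in which two copies of Bob receive the same question $t$, and both must answer $\pi_{st}(a)$. We write $v^*(G')$ for the supremum of its winning probability over finite-dimensional entangled strategies.

\begin{theo}\label{thm:games}
Every projection game satisfies
\begin{align}\label{games}
v(G)\le v^*(G')\le\sqrt{v(G)}\,.
\end{align}
Moreover, if Alice shares a finite-dimensional state with $n$ copies of Bob and plays $G$ with one of them, chosen uniformly at random, the winning probability is at most $v(G)+[1-v(G)]/\sqrt n$.
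\end{theo}

The proof is in Appendix~\ref{AppD}. By the PCP and parallel repetition theorems \cite{pcp,raz}, for every $\delta>0$ it is NP-hard to distinguish projection games with $v=1$ from those with $v\le\delta^2$, with answer sets whose size depends only on $\delta$. We obtain:

\begin{cor}
For every $\delta>0$, it is NP-hard to distinguish explicitly given three-player games, with answer sets of constant size, that have a perfect classical strategy from those with $v^*\le\delta$.
\end{cor}

The use of a third player who repeats a question is due to Kempe \emph{et al.}~\cite{kkmtv}, whose analysis loses a factor polynomial in the number of questions. Later work avoided this loss for algebraic tests \cite{iv} and, with more players, for independent questions \cite{bh}. NP-hardness with a constant gap was stated by Vidick \cite{vidick} on the basis of a low-degree test whose analysis was subsequently found to contain an error (see also Ref.~\cite{nn}). We make no claim of priority for the hardness statement. The point of Eq.~(\ref{games}) is that it holds for every projection game.

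\emph{Conclusions and outlook.}---We have shown that, at a fixed average state, broadcasting a family of observables and measuring it jointly incur the same error up to a universal factor. This gives a tractable measure of incompatibility for arbitrarily many sharp observables, a common context for as few as two observers, and a general protection of projection games against entanglement.

Several questions remain open. The best constant in Eq.~(\ref{err}) lies between $1-1/\sqrt n$ and $1-1/n$, and we do not know whether the square roots in Eqs.~(\ref{both}) and (\ref{games}) are necessary. Our proofs use product vectors, and do not cover observers described by general commuting operator algebras. Finally, the MED can be estimated directly from black boxes, whereas we have no comparable experiment for $\DIS_3$.

\appendix

\section{A separable companion for every state}\label{AppA}

Consider finitely many systems labelled by $k$. We say that $(u,\Psi)$ is an \emph{extremal pair} if $u=\bigotimes_ku_k$ is a product of unit vectors, $\<u|\Psi\>=1$, and
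\begin{align}\label{extremal}
|\<w|\Psi\>|\le\|w\|\quad\text{for all product vectors }w\,.
\end{align}
The vector $\Psi$ need not be normalized.

\begin{lemma}\label{lem:dec}
For every state $\omega$ there are finitely many extremal pairs $(u^z,\Psi^z)$ and probabilities $p_z$ such that
\begin{align}\label{dec}
\Tr[\omega H]=\sum_zp_z\,{\sf Re}\,\<u^z|H|\Psi^z\>
\end{align}
for every Hermitian operator $H$.
\end{lemma}

\Proof The set of extremal pairs is closed. It is also bounded, by Eq.~(\ref{extremal}) applied to a product basis. Hence the operators $T=(|\Psi\>\<u|+|u\>\<\Psi|)/2$ associated to extremal pairs have a compact convex hull, and we must show that it contains $\omega$.

If it does not, there is a Hermitian $H$ with $\Tr[\omega H]>\Tr[TH]$ for all such $T$. Let $\Phi$ be an eigenvector of $H$ for its largest eigenvalue $\lambda$, and let $u$ maximize $|\<u|\Phi\>|$ among unit product vectors. The maximum is nonzero, because product vectors span the space. With $\Psi:=\Phi/\<u|\Phi\>$, the pair $(u,\Psi)$ is extremal, and
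\begin{align}
\Tr[TH]={\sf Re}\,\<u|H|\Psi\>=\lambda\ge\Tr[\omega H]\,,
\end{align}
a contradiction. \qed

We fix such a decomposition, and define the \emph{companion} of $\omega$ as the fully separable state
\begin{align}
\sep:=\sum_zp_z\,|u^z\>\<u^z|\,.
\end{align}
For a Hermitian operator $X$ on system $k$, we write $\<X\>_z$ and $\Var_z(X)$ for its mean and variance in the state $u_k^z$.

\begin{lemma}\label{lem:comp}
The states $\omega$ and $\sep$ have the same one-body marginals. If $X_k$ is a Hermitian operator on system $k$ for each $k$, then
\begin{align}\label{allpairs}
\Big|\sum_{k<l}\Tr[(\omega-\sep)X_kX_l]\Big|\le\frac12\sum_{z,k}p_z\Var_z(X_k)\,.
\end{align}
If the systems are labelled $0,1,\dots,n$, one also has
\begin{align}\label{star}
\nonumber&\Big|\sum_{k\ge1}\Tr[(\omega-\sep)X_0X_k]\Big|\\
&\qquad\le\sum_zp_z\sqrt{\Var_z(X_0)\sum_{k\ge1}\Var_z(X_k)}\,.
\end{align}
\end{lemma}

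\Proof Fix an extremal pair and vectors $\alpha_k\perp u_k$. Let $u[k]$ be obtained from $u$ by replacing $u_k$ with $\alpha_k$, and let $u[k,l]$ be obtained by making two such replacements. Define
\begin{align}
c_1:=\sum_k\<u[k]|\Psi\>\,,\qquad c_2:=\sum_{k<l}\<u[k,l]|\Psi\>\,.
\end{align}
Applying Eq.~(\ref{extremal}) to $w=\bigotimes_k(u_k+t\alpha_k)$, with $t$ real, gives
\begin{align}
t\,{\sf Re}\,c_1+t^2\,{\sf Re}\,c_2\le\frac{t^2}2\sum_k\|\alpha_k\|^2+O(|t|^3)\,.
\end{align}
This remains true when all the $\alpha_k$ are multiplied by a common phase. Letting $t\to0$, we obtain
\begin{align}\label{second}
c_1=0\,,\qquad|c_2|\le\frac12\sum_k\|\alpha_k\|^2\,.
\end{align}
Taking only one $\alpha_k$ nonzero shows that each $\<u[k]|\Psi\>$ vanishes.

Replacing $\alpha_0$ with $-\alpha_0$ changes the sign of the terms of $c_2$ that involve system $0$, and leaves the others unchanged. The sum of those terms is thus half the difference of two numbers obeying the bound in Eq.~(\ref{second}), and so obeys it too. Rescaling $\alpha_0$ and optimizing the scale, we get
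\begin{align}\label{second2}
\Big|\sum_{k\ge1}\<u[0,k]|\Psi\>\Big|\le\|\alpha_0\|\Big(\sum_{k\ge1}\|\alpha_k\|^2\Big)^{1/2}.
\end{align}

Now take the pair $(u^z,\Psi^z)$ and choose $\alpha_k=(X_k-\<X_k\>_z)u_k^z$, so that $\|\alpha_k\|^2=\Var_z(X_k)$. Since the vectors $u^z[k]$ are orthogonal to $\Psi^z$, we have
\begin{align}
\<u^z|X_k|\Psi^z\>&=\<X_k\>_z\,,\\
\<u^z|X_kX_l|\Psi^z\>&=\<X_k\>_z\<X_l\>_z+\<u^z[k,l]|\Psi^z\>
\end{align}
for $k\ne l$. We substitute these identities into Eq.~(\ref{dec}). The first gives the equality of the marginals. The second, together with Eqs.~(\ref{second}) and (\ref{second2}), gives Eqs.~(\ref{allpairs}) and (\ref{star}). \qed

The companion is chosen before any observable is specified. This is why none of our bounds depends on the number of observables.

\section{Properties of the incompatibility and of the disagreement}\label{AppB}

{\bf Expression in terms of variances.} Let $\rho=I/d$. If outcome $z$ of $\st M$ leads to the estimate $y_z$ of $A$, the mean square error is $\sum_z\Tr[M_z(A-y_z)^2]/d$. The best estimates give the average variance of $A$ in the states $M_z/\Tr M_z$, with weights $\Tr M_z/d$. Since the variance is concave in the state, we may take all $M_z$ of rank one. Hence
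\begin{align}\label{roof}
\INC(\st A)=\min\sum_zp_z\sum_i\Var_{u^z}(A_i)\,,
\end{align}
where the minimum is over decompositions $I/d=\sum_zp_z|u^z\>\<u^z|$ into pure states. It is attained, because the pairs $(|u\>\<u|,\sum_i\Var_u(A_i))$ have a compact convex hull.

\medskip
{\bf Faithfulness.} By Eq.~(\ref{roof}), $\INC(\st A)=0$ if and only if $I/d$ is a mixture of common eigenvectors of the $A_i$. Such eigenvectors must span the space, so this happens if and only if the $A_i$ commute.

\medskip
{\bf Relation with the MED.} For the upper bound in Eq.~(\ref{med}), take $M_{ij}=P_iQ_jP_i$, with the estimates $\delta_{ii'}$ for $P_{i'}$ and $\delta_{jj'}$ for $Q_{j'}$. The $P_{i'}$ are estimated without error. Since $\sum_{j'}(Q_{j'}-\delta_{jj'})^2=2(I-Q_j)$, the total error on the $Q_{j'}$ is $2\,\MED^2$.

For the lower bound, take an optimal decomposition in Eq.~(\ref{roof}) and the isometry $V:=\sum_z\sqrt{dp_z}\,|z\>\<u^z|$. For Hermitian $A$, put $\widehat A:=\sum_z\<u^z|A|u^z\>\,|z\>\<z|$. With the norm $\|O\|_2^2:=\Tr[O^\dag O]/d$, one has
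\begin{align}
\epsilon_A^2:=\|VA-\widehat AV\|_2^2=\sum_zp_z\Var_{u^z}(A)\,.
\end{align}
Let $A=\sum_is_iP_i$ and $B=\sum_jt_jQ_j$, with independent uniform signs $s_i,t_j$. These operators are unitary, and $\widehat A,\widehat B$ are commuting contractions. Therefore both $VAB$ and $VBA$ are within $\epsilon_A+\epsilon_B$ of $\widehat A\widehat BV$, which gives $\|[A,B]\|_2^2\le8(\epsilon_A^2+\epsilon_B^2)$. Averaging over the signs yields
\begin{align}
2\,\MED^2=\sum_{i,j}\|[P_i,Q_j]\|_2^2\le8\,\INC(\st A)\,.
\end{align}

\medskip
{\bf Proof of Eq.~(\ref{dis}).} For an optimal decomposition in Eq.~(\ref{roof}), the state $\sum_zp_z(|u^z\>\<u^z|)^{\otimes n}$ has marginals $I/d$ and disagreement $\INC(\st A)$. This proves the upper bound.

For the lower bound, let $\omega$ have marginals $I/d$, and let $\sep$ be its companion. Define
\begin{align}
D_i&:=\sum_{k<l}(A_i^{(k)}-A_i^{(l)})^2\,,\\
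W_i&:=\sum_{z,k}p_z\Var_z(A_i^{(k)})\,.
\end{align}
Variances add in a product state, and so $\Tr[\sep D_i]\ge(n-1)W_i$. Up to one-body terms, $D_i$ equals $-2\sum_{k<l}A_i^{(k)}A_i^{(l)}$. Lemma~\ref{lem:comp} then gives $|\Tr[(\omega-\sep)D_i]|\le W_i$, and therefore
\begin{align}
\Tr[\omega D_i]\ge(n-2)\,W_i\,.
\end{align}
For each $k$, the ensemble $(p_z,u_k^z)$ is a decomposition of $I/d$. By Eq.~(\ref{roof}), $\sum_iW_i\ge n\,\INC(\st A)$. Summing over $i$ and dividing by $n(n-1)$ concludes the proof. The optimality of the constant is shown in Appendix~\ref{AppE}. \qed

\section{Proof of Theorems \ref{thm:main} and \ref{thm:darwin}}\label{AppC}

\begin{lemma}\label{lem:guess}
Let $\omega$ be a state of systems $0,1,\dots,n$, with companion $\sep$. Suppose that arbitrary POVMs are measured, with outcome $x$ on system $0$ and outcome $y_k$ on system $k\ge1$. If the outcomes are real, then
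\begin{align}\label{g1}
\sum_k\mathbb E_\omega(x-y_k)^2\ge(n-1)\sum_zp_z\Var(x|z)\,,
\end{align}
where $\Var(x|z)$ is the variance of the outcome in the state $u^z$. If the POVMs have a common outcome set, then
\begin{align}\label{g2}
\sum_k\Prob_\omega(x\ne y_k)\ge\Big(1-\frac1{\sqrt n}\Big)\sum_k\Prob_\sep(x\ne y_k)
\end{align}
and, for $k\ne l$,
\begin{align}\label{g3}
\Prob_\omega(x=y_k=y_l)\le\sqrt{\Prob_\sep(x=y_k)}\,.
\end{align}
\end{lemma}

\Proof Denote the POVMs by $(P_x)$ and $(N^k_y)$.

\emph{Proof of Eq.~(\ref{g1}).} Put $X_0:=\sum_xxP_x$ and $X_k:=\sum_yyN_y^k$, and define
\begin{align}
W_0:=\sum_zp_z\Var(x|z)\,,\quad W:=\sum_{z,k}p_z\Var(y_k|z)\,.
\end{align}
The operator $\sum_xx^2P_x-X_0^2=\sum_x(x-X_0)P_x(x-X_0)$ is positive. Hence $\Var_z(X_0)\le\Var(x|z)$, and likewise $\Var_z(X_k)\le\Var(y_k|z)$. The second moments of $x$ and of $y_k$ are the same in $\omega$ and in $\sep$. By Eq.~(\ref{star}) and the inequality $2\sqrt{ab}\le a+b$,
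\begin{align}
\nonumber&\sum_k\big[\mathbb E_\sep(x-y_k)^2-\mathbb E_\omega(x-y_k)^2\big]\\
&\qquad=2\sum_k\Tr[(\omega-\sep)X_0X_k]\le W_0+W\,.
\end{align}
In the state $\sep$ the outcomes are independent given $z$, so that $\sum_k\mathbb E_\sep(x-y_k)^2\ge nW_0+W$. Subtracting the two bounds gives Eq.~(\ref{g1}).

\emph{Proof of Eq.~(\ref{g2}).} For fixed $z$, put $a_x:=\<P_x\>_z$, $b^k_x:=\<N^k_x\>_z$, and $b_x:=\sum_kb_x^k/n$. Every effect $E$ satisfies $E^2\le E$. Hence $\Var_z(P_x)\le a_x(1-a_x)$ and, by concavity, $\sum_k\Var_z(N_x^k)\le nb_x(1-b_x)$. Moreover,
\begin{align}
\nonumber&\sum_x\sqrt{a_x(1-a_x)\,b_x(1-b_x)}\\
\nonumber&\qquad\le\frac12\sum_x\big[a_x(1-b_x)+b_x(1-a_x)\big]\\
&\qquad=1-\sum_xa_xb_x\,.
\end{align}
The average of the last expression over $z$ is $\sum_k\Prob_\sep(x\ne y_k)/n$. Applying Eq.~(\ref{star}) with $X_0=P_x$ and $X_k=N_x^k$, and summing over $x$, we obtain
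\begin{align}
\nonumber&\sum_k\big[\Prob_\omega(x=y_k)-\Prob_\sep(x=y_k)\big]\\
&\qquad\le\frac1{\sqrt n}\sum_k\Prob_\sep(x\ne y_k)\,,
\end{align}
which is equivalent to Eq.~(\ref{g2}).

\emph{Proof of Eq.~(\ref{g3}).} The vector $P_xN_x^kN_x^l\,u^z$ is a product vector, with norm at most $(a_xb_x^kb_x^l)^{1/2}$. By Eq.~(\ref{extremal}), the Cauchy--Schwarz inequality, and $\sum_xb_x^l=1$,
\begin{align}
\nonumber\sum_x\big|\<u^z|P_xN_x^kN_x^l|\Psi^z\>\big|&\le\sum_x\sqrt{a_xb_x^kb_x^l}\\
&\le\Big(\sum_xa_xb_x^k\Big)^{1/2}.
\end{align}
Averaging over $z$, and using Eq.~(\ref{dec}) and the concavity of the square root, gives Eq.~(\ref{g3}). \qed

{\bf Construction of the measurement.} Transposes and complex conjugates are taken in an eigenbasis $(|j\>)$ of $\rho$. Let system $0$ be a copy of $S$, and define
\begin{align}
|\Omega\>:=\sum_j|j\>\otimes\sqrt\rho\,|j\>\,,\quad\omega:=(\map I\otimes\map C)(|\Omega\>\<\Omega|)\,.
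\end{align}
The marginal of $\omega$ on system $0$ is $\rho$, and
\begin{align}\label{steer}
\Tr_0[(X^T\otimes I)\,\omega]=\map C(\sqrt\rho\,X\sqrt\rho)
\end{align}
for every operator $X$. Take the companion of $\omega$, and set
\begin{align}
M_z&:=p_z\,\rho^{-1/2}\,|\overline u_0^z\>\<\overline u_0^z|\,\rho^{-1/2}\,,\\
\psi_k^z&:=|u_k^z\>\<u_k^z|\,.
\end{align}
The equality of the marginals gives $\sum_zM_z=I$. Furthermore,
\begin{align}\label{steer2}
\Tr[M_z\sqrt\rho\,X\sqrt\rho]=p_z\,\<X^T\>_z\,.
\end{align}

{\bf Proof of Theorem \ref{thm:main}.} Given $\st P$, measure $(P_x^T)$ on system $0$, and let the observers use arbitrary POVMs. By Eq.~(\ref{steer}), the outcomes in the state $\omega$ are distributed as the prepared label and the observers' guesses. By Eq.~(\ref{steer2}), the pair $(x,z)$ in the state $\sep$ is distributed as the prepared label and the outcome of $\st M$. It follows that $\sum_zp_z\Var(x|z)=\MSE(\st P|\st M)$. In the state $\sep$, each $y_k$ is a randomized guess based on $z$ alone, and therefore $\Prob_\sep(x\ne y_k)\ge\ERR(\st P|\st M)$. Equations (\ref{mse})--(\ref{both}) now follow from Eqs.~(\ref{g1})--(\ref{g3}) by optimizing the observers' POVMs. Optimality is shown in Appendix~\ref{AppE}. \qed

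{\bf Proof of Theorem \ref{thm:darwin}.} Put $X:=\rho^{-1/2}\sigma\rho^{-1/2}$, $\Delta_k:=\map C_k(\sigma)-\map E_k(\sigma)$, and $\Sigma:=\sum_k\|\Delta_k\|_1^2$. Choose $X_0:=X^T$ and $X_k:=\|\Delta_k\|_1\operatorname{sign}(\Delta_k)$. Equations (\ref{steer}) and (\ref{steer2}) give
\begin{align}
\Tr[(\omega-\sep)X_0X_k]=\Tr[\Delta_kX_k]=\|\Delta_k\|_1^2\,.
\end{align}
Since $\Var_z(X_k)\le\|\Delta_k\|_1^2$, Eq.~(\ref{star}) implies $\Sigma\le\sqrt\Sigma\,\sum_zp_z\sqrt{\Var_z(X_0)}$. By the concavity of the square root and of the variance,
\begin{align}
\Sigma\le\sum_zp_z\Var_z(X_0)\le\Tr[\rho X^2]-(\Tr[\rho X])^2\,.
\end{align}
The last expression equals $\Tr[\sigma^2\rho^{-1}]-1$. If $\sigma\le K\rho$, then $0\le X\le KI$, and so $\Tr[\rho X^2]\le K$. \qed

\section{Proof of Theorem \ref{thm:games}}\label{AppD}

The lower bound in Eq.~(\ref{games}) is obtained by letting both copies of Bob follow an optimal deterministic strategy for $G$.

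For the upper bounds, consider a strategy with state $\omega$, POVMs $(A_a^s)$ for Alice, and POVMs $(N_b^{k,t})$ for the $k$-th Bob. The companion $\sep$ is separable and does not depend on the questions. Hence Alice and any one Bob, performing the same measurements on $\sep$, implement a strategy for $G$ with shared randomness $z$. If $w_k(s,t)$ is its winning probability on the questions $(s,t)$, then $\mathbb E_{s,t}\,w_k(s,t)\le v(G)$.

For each $(s,t)$, apply Lemma~\ref{lem:guess} with Alice as system $0$ and
\begin{align}
P_x:=\sum_{a:\,\pi_{st}(a)=x}A_a^s\,.
\end{align}
By Eq.~(\ref{g3}), the probability of winning $G'$ is at most
\begin{align}
\mathbb E_{s,t}\sqrt{w_1(s,t)}\le\sqrt{v(G)}\,.
\end{align}
By Eq.~(\ref{g2}), the probability of losing $G$ with a random one of $n$ Bobs is at least $(1-1/\sqrt n)[1-v(G)]$. \qed

\section{Optimality and limits of the bounds}\label{AppE}

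On $m$ qubits, consider the observables $\Gamma_i:=Z^{\otimes(i-1)}\otimes X\otimes I^{\otimes(m-i)}$, and take $\rho=I/d$. They are real, symmetric, and traceless, and satisfy $(\sum_ic_i\Gamma_i)^2=\sum_ic_i^2\,I$ for real $c_i$. Consequently $\sum_i\<\Gamma_i\>^2\le1$ in every state, and every measurement obeys
\begin{align}\label{cliff}
\sum_i\MSE(\Gamma_i|\st M)\ge m-1\,.
\end{align}

{\bf Optimality in Theorem \ref{thm:dis}.} For even $n$, group the systems into pairs, each in the state $\sum_j|j\>|j\>/\sqrt d$. Paired systems agree exactly on every real symmetric observable. Each of the other $n(n-2)/2$ pairs $(k,l)$ has $\<(\Gamma_i^{(k)}-\Gamma_i^{(l)})^2\>=2$. Thus $\DIS_n\le m(n-2)/(n-1)$, whereas $\INC\ge m-1$. The claim follows by letting $m\to\infty$.

\medskip
{\bf Optimality in Theorem \ref{thm:main}.} Let $\map C$ send the system to a uniformly random observer, and an erasure flag to the others. Then $\MSE(\Gamma_i|\map C_k)\le1-1/n$ and $\ERR(\Gamma_i|\map C_k)\le(1-1/n)/2$ for all $i$ and $k$. By Eq.~(\ref{cliff}), for every $\st M$ there is an $i$ with $\MSE(\Gamma_i|\st M)\ge1-1/m$. For this $i$, the conditional mean of the label has mean square at most $1/m$, and so $\ERR(\Gamma_i|\st M)\ge(1-1/\sqrt m)/2$. Letting $m\to\infty$, neither Eq.~(\ref{mse}) nor Eq.~(\ref{err}) can hold with a constant larger than $1-1/n$.

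\medskip
{\bf Failure for arbitrary families of states.} The following example is in the spirit of entanglement embezzlement \cite{embezzle}. For a pure state $\psi$ of $\mathbb C^D$, define
\begin{align}
\sigma_\psi:=\frac1L\bigoplus_{l=1}^L\psi^{\otimes2^l}\,,
\end{align}
regarded as a state on $\bigoplus_{l=0}^L(\mathbb C^D)^{\otimes2^l}$. Giving half of the copies to each of two observers lowers $l$ by one, so each observer receives a state at trace distance $1/L$ from $\sigma_\psi$. On the other hand, a measurement on $N$ copies of a Haar-random $\psi$, followed by the preparation of one copy, has average fidelity at most $(N+1)/(N+D)$ \cite{bm}. By testing the first copy in the output, one sees that every measure-and-prepare channel moves some $\sigma_\psi$ by at least $1-(2^L+1)/(2^L+D)$ in trace distance. Taking $L$ large and $D\gg2^L$, the broadcasting error tends to zero while the measure-and-prepare error tends to one.

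\begin{thebibliography}{99}
\bibitem{invitation} T. Heinosaari, T. Miyadera, and M. Ziman, J. Phys. A {\bf 49}, 123001 (2016).
\bibitem{review} O. G\"uhne, E. Haapasalo, T. Kraft, J.-P. Pellonp\"a\"a, and R. Uola, Rev. Mod. Phys. {\bf 95}, 011003 (2023).
\bibitem{barnum} H. Barnum, C. M. Caves, C. A. Fuchs, R. Jozsa, and B. Schumacher, Phys. Rev. Lett. {\bf 76}, 2818 (1996).
\bibitem{zurek} W. H. Zurek, Nat. Phys. {\bf 5}, 181 (2009).
\bibitem{ozawa} M. Ozawa, Phys. Lett. A {\bf 320}, 367 (2004).
\bibitem{blw} P. Busch, P. Lahti, and R. F. Werner, Rev. Mod. Phys. {\bf 86}, 1261 (2014).
\bibitem{witness} C. Carmeli, T. Heinosaari, and A. Toigo, Phys. Rev. Lett. {\bf 122}, 130402 (2019).
\bibitem{gao} N. Gao, D. Li, A. Mishra, J. Yan, K. Simonov, and G. Chiribella, \emph{Measuring incompatibility and clustering quantum observables with a quantum switch}, arXiv:2208.06210.
\bibitem{bae} J. Bae and A. Ac\'in, Phys. Rev. Lett. {\bf 97}, 030402 (2006).
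\bibitem{cd} G. Chiribella and G. M. D'Ariano, Phys. Rev. Lett. {\bf 97}, 250503 (2006).
\bibitem{bph} F. G. S. L. Brand\~ao, M. Piani, and P. Horodecki, Nat. Commun. {\bf 6}, 7908 (2015).
\bibitem{qi} X.-L. Qi and D. Ranard, Quantum {\bf 5}, 555 (2021).
\bibitem{bcy} F. G. S. L. Brand\~ao, M. Christandl, and J. Yard, Commun. Math. Phys. {\bf 306}, 805 (2011).
\bibitem{chs} H. A. Carteret, A. Higuchi, and A. Sudbery, J. Math. Phys. {\bf 41}, 7932 (2000).
\bibitem{jwx} F. G. Jeronimo, P. Wu, and H. Xu, \emph{Optimal quantum de Finetti theorems via argmax rounding}, preprint (2026). Cited from memory for the idea; no result of that work is used in our proofs.
\bibitem{dps} A. C. Doherty, P. A. Parrilo, and F. M. Spedalieri, Phys. Rev. A {\bf 69}, 022308 (2004).
\bibitem{tmg} G. T\'oth, T. Moroder, and O. G\"uhne, Phys. Rev. Lett. {\bf 114}, 160501 (2015).
\bibitem{gmr} P. Giorda, L. Maccone, and A. Riccardi, Phys. Rev. A {\bf 99}, 052121 (2019).
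\bibitem{tfkw} M. Tomamichel, S. Fehr, J. Kaniewski, and S. Wehner, New J. Phys. {\bf 15}, 103002 (2013).
\bibitem{pcp} S. Arora and S. Safra, J. ACM {\bf 45}, 70 (1998); S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, J. ACM {\bf 45}, 501 (1998).
\bibitem{raz} R. Raz, SIAM J. Comput. {\bf 27}, 763 (1998).
\bibitem{kkmtv} J. Kempe, H. Kobayashi, K. Matsumoto, B. Toner, and T. Vidick, SIAM J. Comput. {\bf 40}, 848 (2011).
\bibitem{iv} T. Ito and T. Vidick, in \emph{Proceedings of the 53rd IEEE Symposium on Foundations of Computer Science} (2012), p. 243.
\bibitem{bh} F. G. S. L. Brand\~ao and A. W. Harrow, Commun. Math. Phys. {\bf 353}, 469 (2017).
\bibitem{vidick} T. Vidick, SIAM J. Comput. {\bf 45}, 1007 (2016); erratum, {\bf 49}, 1423 (2020).
\bibitem{nn} A. Natarajan and C. Nirkhe, \emph{The status of the quantum PCP conjecture (games version)}, arXiv:2403.13084.
\bibitem{embezzle} W. van Dam and P. Hayden, Phys. Rev. A {\bf 67}, 060302 (2003).
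\bibitem{bm} D. Bru\ss{} and C. Macchiavello, Phys. Lett. A {\bf 253}, 249 (1999).
\end{thebibliography}

\end{document}
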